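# Linear Convergence of Covariance-Adapted MPPI on Generic Tame Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive path integral (MPPI) control is often chosen for problems with kinks, jumps and constraints, but the argument for its linear convergence under cooling assumes smoothness and infinitely many samples. This letter removes both assumptions for MPPI with an adapted and inflated covariance. We consider tame path costs, such as semialgebraic ones, that are lower semicontinuous and satisfy a volume condition. For almost every nominal input, and with sufficiently large problem-dependent parameters, the method reaches the global optimum to accuracy $\varepsilon$ with high probability in $O(\log\frac1\varepsilon)$ iterations of $O(\log\log\frac1\varepsilon)$ rollouts each. For locally Lipschitz tame costs, the constants can be made polynomial in the dimension and a local condition number, after one warm-up batch whose size does not depend on $\varepsilon$. In contrast, on a quadratic program with one active bound, MPPI with isotropic covariance needs $\varepsilon^{-\Omega(1)}$ rollouts under every rule for variance and temperature.

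## I. Introduction and Overview

MPPI solves an optimal control problem (OCP) by simulating random input trajectories and averaging them with exponential weights [2]. It needs no derivatives, so it can handle saturation, collision penalties and temporal logic costs. Deterministic MPPI [3] repeats this step while lowering the temperature and the sampling covariance geometrically.

Homburger, Messerer, Diehl and Reuter [1] proved that the exact MPPI average lies within $O(\beta^2)$ of the optimal input when the exploration noise is scaled by $\beta$, and they inferred linear convergence. Their analysis concerns smooth, unconstrained problems and exact expectations. Later work gives convergence and finite-sample bounds for nonsmooth costs [4], [5] and studies adaptive cooling [6]. To our knowledge, it leaves open whether each further correct digit can be obtained with about the same number of rollouts when the optimum lies on a kink or an active constraint.

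### A. Contribution and Outline

We show that the answer depends on whether the shape of the covariance is learned. The first three results below hold for a fixed tame path cost and almost every nominal input. They assume neither convexity nor a second-order condition.

1. For locally Lipschitz costs, the bias of exact MPPI is still $O(\beta^2)$ (Theorem 1).
2. Jumps and constraints that satisfy a volume condition may be added. With sufficient covariance inflation and a batch size logarithmic in the number of iterations, sampled MPPI then converges linearly to the global optimum with high probability (Theorem 2).
3. For locally Lipschitz costs, after one problem-dependent warm-up batch, the effort per digit is polynomial in the dimension and a local condition number, up to a factor $\log\log\frac1\varepsilon$ (Theorem 3). This is the principal result.
4. With isotropic covariances, a constrained quadratic program requires polynomially many rollouts in $1/\varepsilon$ (Theorem 4). This covers the algorithm in [1].

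The best bound we know for generic Lipschitz semialgebraic minimization is the local $O(\log^3\frac1\varepsilon)$ bound of Davis and Jiang [7], which uses subgradients. We obtain $O(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$ from function values alone, with constants that depend on the dimension.

Section II defines the problems and Section III the methods. Section IV contains the results and proofs. Section V compares alternatives, Section VI gives examples, and Section VII summarizes.

### B. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{Id}$ for the identity, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Positive constants $c,C$ may change from line to line.

Fix an o-minimal structure on the reals, for instance $\mathbb R_{\mathrm{an},\exp}$ [8]. A function is *tame* if its restriction to every ball is definable. In $\mathbb R_{\mathrm{an},\exp}$, this includes semialgebraic functions and finite compositions of real-analytic functions, minima and maxima. We use two known facts.

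**(T1)** [8] Outside a closed null set, a tame function $\mathbb R^d\to\mathbb R$ is $C^5$ and its Hessian has locally constant rank.

**(T2)** [8], [9] Given finitely many definable sets, the ambient space has a finite partition into $C^2$ manifolds, called strata, with the following properties. Each given set and the closure of each stratum is a union of strata. Suppose that a stratum $\Gamma$ lies in the closure of another stratum $\Gamma'$, and let $a\in\Gamma$ and $a'\in\Gamma'$ tend to a fixed point of $\Gamma$. Then:

- unit tangent vectors of $\Gamma$ at $a$ have distance $O(|a-a'|)$ from $T_{a'}\Gamma'$ (Verdier condition);
- the secant $(a'-a)/|a'-a|$ has distance $o(1)$ from $T_{a'}\Gamma'$ (Whitney condition).

We also use that every nondegenerate Gaussian vector $X$, with any mean, satisfies

$$
\mathbb P(|X|\le s)\le 2s\,(\mathbb E|X|^2)^{-1/2}. \tag{1}
$$

Indeed, in principal axes the Gaussian integral and $e^{-x}\le(1+2x)^{-1/2}$ give $\mathbb Ee^{-uX_k^2}\le(1+2u\mathbb EX_k^2)^{-1/2}$. Thus $\mathbb Ee^{-u|X|^2}\le(1+2u\mathbb E|X|^2)^{-1/2}$, and Markov's inequality with $u=s^{-2}$ gives (1).

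## II. Nonsmooth Optimal Control Problems

Consider a system $x^+=F(x,u)$ with a fixed initial state and input trajectory $U=(u_0,\dots,u_{N-1})\in\mathbb R^d$, where $d=Nn_u$. The path cost and the overall cost are

$$
S(U)=E(x_N)+\sum_{k=0}^{N-1}L(x_k,u_k)\in[0,\infty],\qquad J(U)=S(U)+\tfrac12|U-\theta|^2 .
$$

The value $\infty$ encodes constraints. The vector $\theta$ is a nominal input, which is zero in [1]. A *rollout* is one evaluation of $J$. We write $J^\star=\min J$ and $f=J-J^\star$. A property is *generic* if, for fixed $S$, it holds for Lebesgue-almost every $\theta$.

### A. Problems with Jumps and Constraints

**Assumption 1.** $S$ is tame, lower semicontinuous and not identically $\infty$. For every bounded set there is $c>0$ such that

$$
\operatorname{vol}\{V:\ |V-U|\le s,\ S(V)\le S(U)+s/c\}\ge cs^d
$$

for all $0<s\le c$ and all $U$ in that set with $S(U)<\infty$.

The volume condition holds if $S$ is the minimum of finitely many locally Lipschitz functions, each restricted to a closed set with a locally uniform interior cone condition. It allows indicator penalties and regular inequality constraints. It excludes equality constraints, which Gaussian samples do not meet.

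### B. Problems with Kinks

**Assumption 2.** $S$ is tame and locally Lipschitz on $\mathbb R^d$.

This implies Assumption 1. It holds whenever $F$, $L$ and $E$ are built from analytic functions, minima and maxima.

### C. A Local Condition Number

For affine coordinates $\xi=(y,z)\in\mathbb R^r\times\mathbb R^{d-r}$ centered at a minimizer, with $0\le r\le d$, put

$$
\rho(\xi)=|y|^2+|z|,\qquad A\xi=(y/2,\ z).
$$

The coordinate $y$ will run along the kink and $z$ across it.

**Definition 1.** A locally Lipschitz $J$ is *$\kappa$-regular* if there are such coordinates and $t_0>0$ for which

$$
\min\{\rho,t_0\}\le\min\{f,t_0\}\le\kappa\rho\quad\text{on }\mathbb R^d \tag{2}
$$

and, almost everywhere on $\{f<t_0\}$,

$$
|\nabla_yf|\le\kappa\sqrt f,\qquad|\nabla_zf|\le\kappa,\qquad A\xi\cdot\nabla f\ge f/2. \tag{3}
$$

Necessarily $\kappa\ge1$. Since $t_0$ may be decreased, $\kappa$ depends only on the behavior of $J$ near its minimizer.

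At temperature $\lambda>0$ we use the *$\lambda$-coordinates* $(y/\sqrt\lambda,\ z/\lambda)$. In them, $f/\lambda$ satisfies (2) and (3) with the same $\kappa$ and with $t_0/\lambda$ in place of $t_0$.

## III. MPPI Solution Methods

### A. MPPI with Exact Expectations

Weighting $\mathcal N(\theta,\lambda\,\mathrm{Id})$ by $e^{-S/\lambda}$ gives the density $\pi_\lambda\propto e^{-J/\lambda}$. Its mean for $\lambda=\beta^2$ is the exact MPPI solution $\tilde U(\beta)$ studied in [1].

### B. MPPI with Covariance Adaptation

We keep the predetermined geometric cooling of [1], [3]. The covariance is the weighted sample covariance, as in [10], multiplied by a constant $\gamma>1$. Such inflation is a known heuristic against premature convergence [11].

> **Algorithm 1.** Input: $m_0$, $\Sigma_0\succ0$, $\lambda_0>0$, $\nu\in(0,1)$, $\gamma>1$, batch size $M$, number of iterations $I$.
>
> For $j=0,\dots,I-1$:
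> 1. Set $\lambda_j=\nu^j\lambda_0$ and draw $U_j^1,\dots,U_j^M$ independently from $q_j=\mathcal N(m_j,\Sigma_j)$.
> 2. Compute weights $\omega^i\propto\exp(-J(U_j^i)/\lambda_j)$ that sum to one.
> 3. Set $m_{j+1}=\sum_i\omega^iU_j^i$.
> 4. Set $\Sigma_{j+1}=\gamma\sum_i\omega^i(U_j^i-m_{j+1})(U_j^i-m_{j+1})^\top$.
>
> Return the best sample of the last iteration.

A batch without a feasible sample counts as a failure. The algorithm commutes with affine changes of variables, so we may analyze it in coordinates that it does not know.

For a Gaussian $q$, define

$$
Z_\lambda(q)=\mathbb E_qe^{-f/\lambda},\qquad p=e^{-f/\lambda}q/Z_\lambda(q).
$$

In *standard coordinates* $\zeta$, in which $q=\mathcal N(0,\mathrm{Id})$, let $a$ and $P$ be the mean and covariance of $p$. Let $\hat a$ and $\hat P$ be their weighted sample versions.

**Lemma 1.** Let $Z_\lambda(q)\ge Z_0>0$ and $\tau,\delta\in(0,\frac12)$. Suppose that $M\ge Cd^2\tau^{-2}\log(2d/\delta)$, where $C$ depends only on $Z_0$. Then, with probability at least $1-\delta$,

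$$
|\hat a-a|+\|\hat P-P\|_F\le\tau,\qquad\min_if(U^i)\le\lambda\log(2/Z_0).
$$

*Proof.* Put $w=e^{-f/\lambda}\in[0,1]$. The entries of the matrix $w\,(1,\zeta)(1,\zeta)^\top$ have universally bounded subexponential norms. By Bernstein's inequality [12] and a union bound, all their sample averages are within $c\tau/d$ of their expectations. The expected matrix lies between $0$ and $\mathrm{Id}$, and its first entry is at least $Z_0$. Dividing by the first entry gives the first claim if $c=c(Z_0)$ is small. The average of $w$ is at least $Z_0/2$, and hence so is its largest sampled value. ∎

## IV. Investigation of Suboptimality

We first describe a generic minimizer and then derive the convergence results.

### A. Geometry of a Generic Minimizer

Generic minimizers are known to lie on an active manifold [13]–[15], and the use of (T2) along this manifold comes from [16], [7]. We derive the form needed here. Its main feature is the last inequality in (3): although the kink is curved, the cost decreases along the *linear* vector field $-A\xi$.

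**Lemma 2.** Under Assumption 1, generically the minimizer $U^\star$ is unique, and there are affine coordinates centered at $U^\star$ in which

$$
f\ge\rho\ \text{ on }\mathbb R^d,\qquad\operatorname{vol}\{f\le t\}\ge ct^{\,d-r/2}\ \text{ for small }t>0. \tag{4}
$$

Under Assumption 2, generically $J$ is also $\kappa$-regular for some $\kappa$, and there are a $C^3$ map $\varphi$ and a matrix $H\succ0$ with

$$
\nabla_yf+D\varphi(y)^\top\nabla_zf=Hy+O(\rho)\quad\text{a.e. near }0. \tag{5}
$$

*Proof.* **The manifold.** Let $g=S+\frac12|\cdot|^2$ and $g^*(\theta)=\max_U\{\theta\cdot U-g(U)\}$. The maximizers are the minimizers of $J$. They exist and stay bounded for bounded $\theta$, so $g^*$ is finite, convex and tame.

Take $\theta$ outside the null set that (T1) gives for $g^*$, and let $r$ be the rank of $\nabla^2g^*(\theta)$. Every maximizer is a subgradient of $g^*$, so $U^\star=\nabla g^*(\theta)$ is unique. By the constant rank theorem, $\nabla g^*$ maps a small open ball $\Omega$ around $\theta$ submersively onto a definable $r$-dimensional $C^4$ manifold $\mathcal M$. Near $U^\star$ it has a $C^4$ right inverse $\psi$ with $\psi(U^\star)=\theta$. On $\mathcal M$ we have $g(V)=\psi(V)\cdot V-g^*(\psi(V))$. Thus $f|_{\mathcal M}$ is $C^4$ near $U^\star$, and $f(V)\le C|V-U^\star|^2$ there.

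The fiber $\{\theta'\in\Omega:\nabla g^*(\theta')=V\}$ is convex, since it consists of the minimizers in $\Omega$ of $g^*-\langle V,\cdot\rangle$. It is also a relatively closed manifold without boundary, with tangent space $\ker\nabla^2g^*$. Hence it is the intersection of $\Omega$ with an affine subspace. By symmetry of the Hessian, this subspace is parallel to the normal space of $\mathcal M$ at $V$.

**Growth.** For small $v$, the definition of $g^*$ gives

$$
f(U)\ge v\cdot U-g^*(\theta+v)+g^*(\theta)\ge v\cdot(U-U^\star)-C|v|^2 .
$$

Choosing $v=(U-U^\star)/(2C)$ shows that $f(U)\ge c|U-U^\star|^2$ near $U^\star$.

Next, let $U\notin\mathcal M$ be near $U^\star$, let $V$ be its nearest point on $\mathcal M$, and put $n=U-V$. For a fixed small $c_0$, the point $\theta'=\psi(V)+c_0n/|n|$ lies in the fiber over $V$. Therefore $g(U)-g(V)\ge\theta'\cdot n$, and

$$
f(U)-f(V)\ge(\theta'-\theta)\cdot n\ge\tfrac12c_0|n|.
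$$

Let $y$ and $z$ be the tangential and normal components of $U-U^\star$ at $U^\star$. Since $|z|\le|n|+C|U-U^\star|^2$, we obtain $f\ge c\rho$ near $U^\star$. Away from $U^\star$, the function $f$ is bounded below by a positive constant and grows at least quadratically. So $f\ge c\rho$ everywhere, and rescaling $y$ and $z$ makes $c=1$.

**Volume.** Within distance $\sqrt t$ of $U^\star$, the manifold contains at least $ct^{-r/2}$ points that are more than $2t$ apart. At each of them $f\le Ct$. Assumption 1 with $s=t$ gives disjoint sets around these points, each of volume at least $ct^d$, on which $f\le Ct$. This proves (4).

**Gradients.** Suppose that Assumption 2 holds. Countably many balls $\Omega$ cover the parameters under consideration, so it suffices to treat almost every $\theta$ in one of them. Apply (T2) to the graph of $g$ over a large ball and to its graph over $\mathcal M$. The points of $\mathcal M$ below strata of dimension less than $r$ form a null subset of $\mathcal M$. Its preimage under the submersion $\nabla g^*$ is null, and we discard it. Near $U^\star$, the graph over $\mathcal M$ is then a single stratum.

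For almost every $U$, the point $(U,g(U))$ lies in a $d$-dimensional stratum with the locally bounded normal vector $(\nabla g(U),-1)$. Write $\mathcal M$ locally as $z=\varphi(y)$, where $\varphi(0)=0$ and $D\varphi(0)=0$. Put

$$
w=z-\varphi(y),\qquad e(y)=f(y,\varphi(y))=\tfrac12y^\top Hy+O(|y|^3).
$$

Then $H\succ0$ by (4), and $|w|\le C\rho$. Apply the two conditions of (T2) to the points above $(y,\varphi(y))$ and $(y,z)$. Since $f-g$ is affine, they give

$$
\nabla_yf+D\varphi^\top\nabla_zf=\nabla e(y)+O(|w|),\qquad w\cdot\nabla_zf=f-e(y)+o(|w|).
$$

For $r=d$ both relations are trivial. The first implies (5). Together with Lipschitz continuity, it also gives $f\le C\rho$, $|\nabla_zf|\le C$ and $|\nabla_yf|\le C\sqrt f$ near $0$. Finally, $\varphi-\frac12D\varphi\,y=O(|y|^3)$, so

$$
A\xi\cdot\nabla f=\tfrac12y\cdot\nabla e+w\cdot\nabla_zf+O(|y||w|+|y|^3)=f+o(\rho).
$$

Because $f\ge\rho$, conditions (2) and (3) hold for large $\kappa$ and small $t_0$. ∎

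### B. Bias of the Exact Solution

By (4), for every $\lambda_0$ there are constants such that, in $\lambda$-coordinates,

$$
\int e^{-f/\lambda}\,d\xi\ge c,\qquad\pi_\lambda\le Ce^{-\rho}\qquad(0<\lambda\le\lambda_0). \tag{6}
$$

**Theorem 1.** Under Assumption 2, generically

$$
|\tilde U(\beta)-U^\star|=O(\beta^2),\qquad J(\tilde U(\beta))-J^\star=O(\beta^2).
$$

*Proof.* We use the unscaled coordinates and take expectations under $\pi_\lambda$. By (6), $\mathbb E\rho=O(\lambda)$, and hence $\mathbb Ez=O(\lambda)$.

Let $\chi$ be a smooth cutoff that equals one near $0$ and is supported where (5) holds. For $v\in\mathbb R^r$, the field $Y=(v,D\varphi(y)v)$ is divergence-free. Integration by parts gives $\mathbb E[\chi\,Y\cdot\nabla f]=\lambda\,\mathbb E[Y\cdot\nabla\chi]=O(\lambda)$. By (5), $H\,\mathbb E[\chi y]=O(\lambda)$. Since $|(1-\chi)y|\le C\rho$, also $\mathbb Ey=O(\lambda)$. The bound on the cost follows from Lipschitz continuity. ∎

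### C. Linear Convergence with Jumps and Constraints

**Theorem 2.** Under Assumption 1, the following holds generically. For all $m_0$, $\Sigma_0\succ0$, $\lambda_0>0$ and $\nu\in(0,1)$ there is $\gamma_0$, and for each $\gamma\ge\gamma_0$ there is $C$, both depending on the problem and these data, with this property. For every $I$, $\delta\in(0,\frac12)$ and $M\ge C\log(I/\delta)$, with probability at least $1-\delta$,

$$
\min_iJ(U_j^i)-J^\star\le C\nu^j,\qquad|m_{j+1}-U^\star|\le C\nu^{j/2}\qquad\text{for all }j<I.
$$

*Proof.* At iteration $j$ we use $\lambda_j$-coordinates, and $p_j$ denotes the weighted density of $q_j$. By (4) and (6), there is $B$ with $p_0\le Be^{-\rho}$ and $2\pi_\lambda\le Be^{-\rho}$ for all $\lambda\le\lambda_0$. Probability densities below $Be^{-\rho}$ have uniformly bounded second moments and one-dimensional marginal densities. So there is $K\ge1$ such that each of them has $\mathbb E|\xi|^2\le K$ and covariance at least $\mathrm{Id}/K$. Set $\gamma_0=18K^2/\nu^2$.

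We prove by induction that $p_j\le Be^{-\rho}$, that $\Sigma_j$ is bounded, and that $Z_{\lambda_j}(q_j)$ is bounded away from zero, uniformly in $j$. This holds for $j=0$.

Given these properties at step $j$, apply Lemma 1 with a small fixed $\tau$ and failure probability $\delta/I$. The weighted sample mean then has norm at most $2\sqrt K$, and the weighted sample covariance lies between $\mathrm{Id}/(2K)$ and $2K\,\mathrm{Id}$. Passing to $\lambda_{j+1}$-coordinates stretches each axis by a factor in $[1,1/\nu]$. Hence

$$
|m_{j+1}|\le\frac{2\sqrt K}{\nu},\qquad\frac{\gamma}{2K}\,\mathrm{Id}\preceq\Sigma_{j+1}\preceq\frac{2K\gamma}{\nu^2}\,\mathrm{Id}.
$$

Let $k=q_{j+1}/\max q_{j+1}$ and $\pi=\pi_{\lambda_{j+1}}$. Then

$$
\mathbb E_\pi k\ge1-\frac K\gamma\,\mathbb E_\pi|\xi-m_{j+1}|^2\ge1-\frac{9K^2}{\gamma\nu^2}\ge\frac12 .
$$

Thus $p_{j+1}=k\pi/\mathbb E_\pi k\le2\pi\le Be^{-\rho}$. By (6), also $Z_{\lambda_{j+1}}(q_{j+1})\ge c(\det\Sigma_{j+1})^{-1/2}$, which completes the induction.

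The bound on the cost is the second claim of Lemma 1. The bound on the mean follows by undoing the scaling. ∎

### D. Polynomial Effort per Digit

A large $\gamma$ makes the batch size in this proof exponential in $d$. We now take $\gamma$ close to one and use a Lyapunov function. In this subsection $J$ is $\kappa$-regular, and $c,C$ are universal. With sufficiently small universal constants $c_1,c_2>0$, set

$$
\alpha=\frac{c_1}{\kappa d\log(2d)},\qquad\eta=\frac{c_2\,\alpha^2d}{\kappa},\qquad\gamma=\frac1{1-\alpha},\qquad\nu=\frac1{1+\eta^2/8}. \tag{7}
$$

In particular, $\alpha d\le0.01$ and $\eta\le c_2\alpha$. We only consider temperatures with $T:=t_0/\lambda\ge2\log(1/\eta)$. We work in $\lambda$-coordinates and write $h=f/\lambda$. For $q=\mathcal N(m,\Sigma)$ in these coordinates, define

$$
\Psi_\lambda(q)=-\log Z_\lambda(q)-\frac\alpha2\log\det\Sigma,\qquad\|q\|=(\mathbb E_q|\xi|^2)^{1/2}.
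$$

Call $q$ *good at $\lambda$* if $\Psi_\lambda(q)\le1$ and $Z_\lambda(q)\ge\frac13$. We need three elementary facts:

$$
Z_\lambda(q)\ge1-\kappa\,\mathbb E_q\rho, \tag{8}
$$

$$
Z_\lambda(q)\ge\tfrac13\ \Longrightarrow\ \|q\|\le24, \tag{9}
$$

$$
\Psi_\lambda(q)\le1\ \text{ and }\ \|q\|\le100\ \Longrightarrow\ Z_\lambda(q)\ge\tfrac13. \tag{10}
$$

Fact (8) follows from $e^{-h}\ge1-\min\{h,T\}$ and (2). For (9), note that $\mathbb P_q(h\le2)\ge\frac13-e^{-2}>\frac16$. On this event $|\xi|\le2$, so (1) applies. For (10), use $-\log Z_\lambda\le1+\alpha d\log100<\log3$.

In standard coordinates, the update with exact expectations is $q^+=\mathcal N(a,Q)$ with $Q=\gamma P$. The next lemma adapts the expectation–maximization inequality [17], [18] to inflation.

**Lemma 3.** Every nondegenerate Gaussian $q'$ satisfies

$$
\Psi_\lambda(q')\le\Psi_\lambda(q)-\tfrac12\mathrm{KL}(q^+\|q)+\mathrm{KL}(q^+\|q').
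$$

*Proof.* Write $q'=\mathcal N(a',Q')$ in standard coordinates, and let $D(X)=\operatorname{tr}X-\log\det X-d$. Jensen's inequality gives $\log(Z_\lambda(q')/Z_\lambda(q))\ge\mathbb E_p\log(q'/q)$. Inserting $P=(1-\alpha)Q$ yields

$$
2\big(\Psi_\lambda(q')-\Psi_\lambda(q)\big)\le(1-\alpha)\big[D(Q'^{-1}Q)-D(Q)\big]+(a-a')^\top Q'^{-1}(a-a')-|a|^2 .
$$

The right side is at most $2\,\mathrm{KL}(q^+\|q')-2(1-\alpha)\mathrm{KL}(q^+\|q)$. ∎

Thus $\Psi_\lambda$ decreases unless $q$ is almost a fixed point. The key step is that such points already have a small value.

**Lemma 4.** If $Z_\lambda(q)\ge\frac13$ and $\mathrm{KL}(q^+\|q)\le\eta^2$, then $\Psi_\lambda(q)\le\frac12$.

*Proof.* Write $\xi=m+\Sigma^{1/2}\zeta$. The hypothesis gives $|a|+\|Q-\mathrm{Id}\|_F\le C\eta$, and hence

$$
\|\mathbb E_p\zeta\zeta^\top-(1-\alpha)\mathrm{Id}\|_F\le C\eta .
$$

Let $Y=b+B\zeta$ be an affine vector field. The function $w_T=e^{-\min\{h,T\}}$ is Lipschitz and differs from $e^{-h}$ by at most $e^{-T}\le\eta^2$. Gaussian integration by parts gives

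$$
\mathbb E_q[Y\cdot\nabla_\zeta w_T]=\mathbb E_q[w_T(\zeta\cdot Y-\operatorname{tr}B)].
$$

Since $\mathbb E_q|\zeta\cdot Y-\operatorname{tr}B|\le|b|+\sqrt2\|B\|_F$, we obtain

$$
\big|\mathbb E_p[Y\cdot\nabla_\zeta h;\ h<T]-\alpha\operatorname{tr}B\big|\le C\eta\,(|b|+\|B\|_F). \tag{11}
$$

We apply this to two fields.

**No direction has collapsed.** Let $\sigma^2$ be the smallest eigenvalue of $\Sigma$, with unit eigenvector $v$. Take $b=0$ and $B=vv^\top$. By (3), the expectation in (11) has absolute value at most

$$
3\kappa\sigma\,\mathbb E_q\big[|v\cdot\zeta|(1+\sqrt h)e^{-h}\big]\le6\kappa\sigma .
$$

Hence $6\kappa\sigma\ge\alpha-C\eta$, and so $\sigma\ge\alpha/(12\kappa)$.

**The weighted cost is small.** Take the field $A\xi$. In standard coordinates it has $b=\Sigma^{-1/2}Am$ and $B=\Sigma^{-1/2}A\Sigma^{1/2}$. Then $\operatorname{tr}B\le d$, and (9) gives $|b|+\|B\|_F\le48/\sigma$. By (3), (11) and (7),

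$$
\tfrac12\mathbb E_p[h;\ h<T]\le\alpha d+C\eta\kappa/\alpha\le2\alpha d .
$$

**Conclusion.** We have $\mathbb P_p(h\ge T)\le3e^{-T}\le\frac14$, so Markov's inequality gives $\mathbb P_p(h\le16\alpha d)\ge\frac12$. Since $p\le3q$, condition (2) yields $\mathbb P_q(\rho\le16\alpha d)\ge\frac16$. Applying (1) to $y$ and $z$ separately gives $\mathbb E_q\rho\le C\alpha d$. By (8), $Z_\lambda(q)\ge0.9$ if $c_1$ is small. Therefore

$$
\Psi_\lambda(q)\le0.11+\alpha d\log(12\kappa/\alpha)\le0.11+Cc_1\log(1/c_1)\le\tfrac12 .\qquad∎
$$

**Theorem 3.** Let $J$ be $\kappa$-regular, which holds generically for some $\kappa$ under Assumption 2. Use the parameters (7), and put $R=C_0(d\kappa)^5$ with a universal constant $C_0$.

Fix any nondegenerate Gaussian and $\delta\in(0,\frac12)$. Choose $\lambda_0$ sufficiently small and then $M_0$ sufficiently large, depending on these data and on $J$. Obtain $(m_0,\Sigma_0)$ from that Gaussian by one warm-up iteration with temperature $\lambda_0/R$ and $M_0$ samples.

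Then, for every $I$ and every $M\ge Cd^2\eta^{-2}\log(2dI/\delta)$, with probability at least $1-2\delta$,

$$
\min_iJ(U_j^i)-J^\star\le2\lambda_0\nu^j\qquad\text{for all }j<I.
$$

*Proof.* **A good iterate stays good.** Let $q$ be good at $\lambda$, and let $\hat q=\mathcal N(\hat a,\gamma\hat P)$ be the next iterate. Since $p\le3q$, the one-dimensional marginal densities of $\zeta$ under $p$ are bounded, so $P\succeq c\,\mathrm{Id}$. For the same reason, $\mathbb E_p[(1,\zeta)(1,\zeta)^\top]\preceq3\,\mathrm{Id}$. Lemma 1 with $\tau=c\eta$ therefore gives, except with probability $\delta/I$,

$$
\mathrm{KL}(q^+\|\hat q)\le\eta^2/4,\qquad\|\hat q\|\le2\|q\|\le48,\qquad\min_if(U^i)\le\lambda\log6\le2\lambda .
$$

Either $\mathrm{KL}(q^+\|q)>\eta^2$, or Lemma 4 applies. In both cases Lemma 3 gives

$$
\Psi_\lambda(\hat q)\le\max\{1-\eta^2/2,\ \tfrac12\}+\eta^2/4=1-\eta^2/4 .
$$

By (10), $Z_\lambda(\hat q)\ge\frac13$.

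Now replace $\lambda$ by $\nu\lambda$. Jensen's inequality gives $Z_{\nu\lambda}\ge Z_\lambda^{1/\nu}$, so $-\log Z$ grows by at most $(\eta^2/8)\log3<\eta^2/4$. The change of coordinates increases $\det\Sigma$ and multiplies $\|\hat q\|$ by at most $1/\nu\le2$. Thus $\Psi_{\nu\lambda}(\hat q)\le1$, and $\hat q$ is good at $\nu\lambda$ by (10).

**The warm-up gives a good iterate.** Put $\mu=\lambda_0/R$, use $\mu$-coordinates, and let $\mu\to0$. By (2), (3) and the Arzelà–Ascoli theorem, every sequence of the functions $f/\mu$ has a locally uniformly convergent subsequence. Its limit $h_0$ satisfies

$$
\rho\le h_0\le\kappa\rho,\qquad|\nabla h_0|\le\kappa(1+\sqrt{\kappa\rho})\ \text{ a.e.}
$$

The initial density, divided by its value at $U^\star$, is bounded and tends to one locally uniformly. The region $\{f\ge t_0\}$ contributes $O(e^{-t_0/\mu}\mu^{-d-2})$ to the weighted moments of order at most two. By dominated convergence, these moments tend along the subsequence to those of $\pi\propto e^{-h_0}$.

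Scaling gives

$$
\mathbb E_\pi e^{\rho/2}\le\frac{\int e^{-\rho/2}}{\int e^{-\kappa\rho}}\le(2\kappa)^d .
$$

Hence $\mathbb E_\pi\rho^2\le C(d\kappa)^2$, and the same bound holds for $\mathbb E_\pi|\xi|^2$. For a unit vector $v$, integration by parts and the Cauchy–Schwarz inequality give

$$
1\le\operatorname{Var}_\pi(v\cdot\xi)\;\mathbb E_\pi|\nabla h_0|^2\le Cd\kappa^4\operatorname{Var}_\pi(v\cdot\xi).
$$

These bounds do not depend on the subsequence.

Put $K=R/(20\kappa)$ and take $C_0$ large. For small $\mu$ and then large $M_0$, the law of large numbers shows that, with probability at least $1-\delta$, the resulting Gaussian $q_0$ has $\|q_0\|^2\le K$ and covariance at least $\mathrm{Id}/K$.

In $\lambda_0$-coordinates it follows that $\mathbb E_{q_0}\rho\le2K/R$ and $\Sigma_0\succeq\mathrm{Id}/(R^2K)$. By (8), $Z_{\lambda_0}(q_0)\ge0.9$. Moreover,

$$
\Psi_{\lambda_0}(q_0)\le0.11+\alpha d\log(R\sqrt K)\le1
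$$

if $c_1$ is small. So $q_0$ is good at $\lambda_0$, and a union bound completes the proof. ∎

**Corollary 3.1.** In the setting of Theorem 3 with $\delta=0.01$, an input with $J(U)-J^\star\le\varepsilon$ is found, for small $\varepsilon$ and with probability at least $0.98$, using at most

$$
M_0+(2d\kappa)^{C}\,\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon
$$

rollouts. Here $C$ is universal, and $M_0$ does not depend on $\varepsilon$.

*Proof.* We may take $\lambda_0\le1$. Then $I=O(\eta^{-2}\log\frac1\varepsilon)$ iterations suffice, and $\eta^{-2}=O(\kappa^6d^2\log^4(2d))$. ∎

### E. Isotropic Covariances Are Not Sufficient

Consider $U=(y,z)\in\mathbb R^3\times\mathbb R$ with $S(U)=z$ for $z\ge0$ and $S(U)=\infty$ otherwise. This is a strictly convex quadratic program that satisfies Assumption 1. Let $\theta=(\theta_y,\theta_z)$ with $\theta_z\le0$, so that $U^\star=(\theta_y,0)$.

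An *isotropic scheme* draws $M$ samples from $\mathcal N(m_j,\sigma_j^2\mathrm{Id})$, where $\sigma_j>0$ is any function of the past. It takes $m_{j+1}$ to be a convex combination of the feasible samples, or $m_j$ if there are none. The weights may be any function of the past and of the scores

$$
J(U^i)-\tfrac s2|U^i-m_j|^2,
$$

where $s\in\{0,1\}$ is fixed. The case $s=0$ includes softmin and rank-based weights. The case $s=1$ includes the importance-corrected weights of [1].

**Theorem 4.** Start any isotropic scheme for this problem at $m_0=(y_0,0)$ with $|y_0-\theta_y|=1$. Then

$$
\mathbb P\big(J(m_I)-J^\star\le\varepsilon\big)\le C\,I\,M^{3/2}\varepsilon^{1/8}
$$

with a universal constant $C$. In particular, success with probability $\frac12$ requires $IM\ge c\,\varepsilon^{-1/12}$ rollouts.

*Proof.* Translate so that $\theta_y=0$. Put $b=\sqrt{2\varepsilon}$, and assume $b\le\frac14$, since otherwise the claim is trivial. The function $G(y)=\min\{1,b/|y|\}$ is superharmonic on $\mathbb R^3$ and equals one on success.

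Condition on the past. Write the current mean as $(y,z)$, where $z\ge0$, the samples as $(y+\sigma\chi^i,\ z+\sigma\zeta^i)$, and the next mean as $(y^+,z^+)$. It suffices to prove

$$
\mathbb EG(y^+)\le G(y)+CM^{3/2}b^{1/4}. \tag{12}
$$

**Case $|y|\le b^{1/4}$.** Up to a common constant, a feasible sample has the score

$$
k(z+\sigma\zeta^i)+\sigma\,y\cdot\chi^i+\tfrac12(1-s)\sigma^2|\chi^i|^2,
$$

where $k'(t)=1-\theta_z+(1-s)t+sz\ge1$ is nondecreasing on $t\ge0$. On the feasible event, the density of $k(z+\sigma\zeta^i)/\sigma$ is the product of a unimodal function and a monotone function, both bounded by one. Its total variation is therefore universally bounded.

Consequently, deleting the terms $\sigma y\cdot\chi^i$ changes the joint law of the scores and the $\chi^i$ by at most $CM|y|$ in total variation. After the deletion, the law of $y^+-y$ is rotation invariant. Superharmonicity gives $\mathbb EG(y^+)\le G(y)+CM|y|$.

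**Case $|y|>b^{1/4}$.** Let $\Pi=\mathbb P(|y^+|\le b^{3/4})$. This event requires $\sigma\max_i|\chi^i|\ge b^{1/4}/2$, so $\Pi\le CM\sigma b^{-1/4}$.

For a second bound, note that rotating one sample about the axis through $0$ and $y$ preserves both its law and its score. Given everything else, its $y$-component is thus uniform on a circle. The radius $R_i$ of this circle satisfies $\mathbb E[1/R_i]\le C/\sigma$. On the event in question, some sample has weight at least $1/M$ and is confined to a ball of radius $Mb^{3/4}$. This has conditional probability at most $Mb^{3/4}/R_i$. Summing over $i$ gives $\Pi\le CM^2b^{3/4}/\sigma$.

The geometric mean of the two bounds is $CM^{3/2}b^{1/4}$. Since $\mathbb EG(y^+)\le b^{1/4}+\Pi$, inequality (12) follows. ∎

## V. Alternatives and Computational Effort

Among **Monte Carlo methods**, Kalai and Vempala [19] re-estimate the covariance along an annealing path for convex problems. Theorem 2 follows that idea, with (4) in place of convexity. Lee and Valiant [20] minimize star-convex functions from function values by combining Gaussian smoothing with cutting planes. The use of a dilation in Lemma 4 is related to their argument, but our costs need not be star-convex, as Example B shows. For the covariance matrix adaptation evolution strategy, the linear convergence proof known to us assumes ellipsoidal level sets [21].

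Among **derivative-based methods**, linear rates are available under further structure, such as a strongly convex maximum of smooth functions [22]. The closest result for generic problems is [7]. That method is parameter-free, and its local rate does not depend on the dimension. Corollary 3.1 has the better dependence on $\varepsilon$ and uses a weaker oracle, but it requires an upper bound on $\kappa$.

Regarding **computational effort**, Theorem 3 uses $O(\kappa^6d^2)$ iterations per digit and $O(\kappa^6d^4)$ parallel rollouts per iteration, up to logarithms. We have not optimized these exponents. The cost of global search is contained in $M_0$, which may be exponential in $d$, and we give no computable rule for $M_0$ or $\lambda_0$. The polynomial bound is proved only for locally Lipschitz costs. All results concern a single OCP rather than the receding-horizon loop.

## VI. Examples

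Both examples are computed analytically.

**A) Sharpness of Theorem 1.** Let $d=1$ and $S(U)=|U|$. For $0<|\theta|<1$ the minimizer is $0$. Substituting $U=\beta^2z$ gives

$$
\tilde U(\beta)=\frac{2\theta}{1-\theta^2}\,\beta^2+o(\beta^2).
$$

Both orders in Theorem 1 are attained, so the fourth-order cost bound of [1] does not survive a kink. For $\theta=1$ the limit distribution is half-normal, and $\tilde U(\beta)\sim\sqrt{2/\pi}\,\beta$. The exceptional null set therefore cannot be omitted from Theorem 1.

**B) A curved valley.** Take $x^+=u-x^2$, $x_0=0$, $N=2$, $\theta=0$, no stage cost $L$, and the terminal cost $b|x_2|$ with $b>1$. With $(y,z)=(u_0,u_1)$,

$$
J=b\,|z-y^2|+\tfrac12(y^2+z^2).
$$

Just above the parabola $z=y^2$, the radial derivative $\xi\cdot\nabla J$ tends to $(1-b)y^2+y^4$, which is negative for small $y\ne0$. So there are points arbitrarily near the optimum from which moving straight toward it raises the cost. In contrast, off the parabola,

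$$
A\xi\cdot\nabla J=b\,|z-y^2|+\tfrac12y^2+z^2\ge J .
$$

The flow of $A\xi$ maps Gaussians to Gaussians but changes their shape. A full covariance can follow this flow, while an isotropic one cannot.

## VII. Summary

For generic tame problems that satisfy Assumption 1, the MPPI distribution has width of order $\beta$ along the active manifold and of order $\beta^2$ across it. An adapted and sufficiently inflated covariance tracks both scales. This gives linear convergence to the global optimum with high probability, using batches that grow only logarithmically with the number of iterations. For locally Lipschitz costs, the constants after one warm-up batch are polynomial in the dimension and the local condition number. With isotropic covariances, a single active constraint can make the number of rollouts exponential in the number of correct digits.

## References

[1] H. Homburger, F. Messerer, M. Diehl, and J. Reuter, "Optimality and suboptimality of MPPI control in stochastic and deterministic settings," *IEEE Control Systems Letters*, vol. 9, pp. 763–768, 2025.

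[2] G. Williams, P. Drews, B. Goldfain, J. M. Rehg, and E. A. Theodorou, "Information-theoretic model predictive control: Theory and applications to autonomous driving," *IEEE Trans. Robotics*, vol. 34, 2018.

[3] P. Halder, H. Homburger, L. Kiltz, J. Reuter, and M. Althoff, "Trajectory planning with signal temporal logic costs using deterministic path integral optimization," *Proc. ICRA*, 2025.

[4] C. Lei, D. Nešić, and Y. Pu, "Finite sample guarantees of MPPI: Suboptimality, sample complexity and closed-loop guarantees," arXiv:2611.22142, 2026.

[5] C. Fiedler and G. Borghi, "Semi-global convergence and finite-sample error bounds for model predictive path integral control," arXiv:2611.26406, 2026.

[6] S. Wang, W. Sun, T. Han, Y. Gao, and X. Yin, "Information-theoretic adaptive cooling for deterministic MPPI via entropy feedback," arXiv:2607.14245, 2026.

[7] D. Davis and L. Jiang, "A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth," *Found. Comput. Math.*, vol. 25, 2025.

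[8] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[9] T. L. Loi, "Verdier and strict Thom stratifications in o-minimal structures," *Illinois J. Math.*, vol. 42, 1998.

[10] F. Stulp and O. Sigaud, "Path integral policy improvement with covariance matrix adaptation," *Proc. ICML*, 2012.

[11] B. Yuan and M. Gallagher, "On the importance of diversity maintenance in estimation of distribution algorithms," *Proc. GECCO*, 2005.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] A. S. Lewis, "Active sets, nonsmoothness, and sensitivity," *SIAM J. Optim.*, vol. 13, 2002.

[14] J. Bolte, A. Daniilidis, and A. S. Lewis, "Generic optimality conditions for semialgebraic convex programs," *Math. Oper. Res.*, vol. 36, 2011.

[15] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, vol. 26, 2016.

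[16] D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832.

[17] P. Dayan and G. E. Hinton, "Using expectation-maximization for reinforcement learning," *Neural Computation*, vol. 9, 1997.

[18] J. Wang, S. Sharifi, and M. Fazlyab, "Generalized model predictive path integral control as expectation–maximization," arXiv:2606.00317, 2026.

[19] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Math. Oper. Res.*, vol. 31, 2006.

[20] J. C. H. Lee and P. Valiant, "Optimizing star-convex functions," *Proc. FOCS*, 2016.

[21] A. Gissler, *Linear Convergence of Evolution Strategies with Covariance Matrix Adaptation*. Ph.D. thesis, Institut Polytechnique de Paris, 2024.

[22] X. Y. Han and A. S. Lewis, "Survey descent: A multipoint generalization of gradient descent for nonsmooth optimization," *SIAM J. Optim.*, vol. 33, 2023.
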